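\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{microtype,enumitem}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\ip}[2]{\left\langle#1,#2\right\rangle}

\title{Certified Training for Deep Equilibrium Networks:\\
A Short Proof by Comparison and Averaging}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We give a short proof of Borisevich's certified training theorem for deep
equilibrium networks (DEQs), with its hypotheses and constants unchanged.
On the certified class, $3(b+\ell)$ passes and reserve channels reduce a
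residual of at most $2^\ell$ to $2^{-b}$ at polynomial bit cost. Two
elementary facts replace the original chain of estimates. The Tikhonov
velocity minimizes a quadratic, so a repair can be analyzed by comparison
with one vector. The residual left by a pass is the average of the
linearized residuals along its path, so no Taylor remainders need to be
accumulated. Together these facts also show that a repaired pass can be
replaced by one update whenever that update stays in the certified region.
\end{abstract}

\section{Introduction}
A deep equilibrium network makes its prediction from a solution of a
fixed-point equation~\cite{bai2019}. Fitting a batch to $b$ bits requires
parameter updates that move the predictions toward their targets, and the
available parameters may not provide such a direction.

Borisevich~\cite{borisevich2026} addresses this with a reserve of dormant
rank-one channels. Training proceeds in passes. Each pass may activate one
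channel aligned with the current residual, and then takes finitely many
regularized steps. The main theorem of that paper
\cite[Theorem~7.9]{borisevich2026} bounds the passes, channels, bit cost,
and parameter travel on a class of certified instances. It also covers a
clocked implementation that terminates on every input.

The original development passes through a Tikhonov dichotomy, a
stable-repair theorem, a finite-pass theorem, and a theorem on budgeted
execution. We replace it by two lemmas of a few lines each.
Lemma~\ref{lem:lift} produces the velocities used in a pass, and
Lemma~\ref{lem:pass} shows that they reduce the residual. The full training
theorem, Theorem~\ref{thm:main}, then follows by counting. The only tools
are Cauchy--Schwarz, minimization of a quadratic, and the fundamental
theorem of calculus. Section~\ref{sec:one} applies the same two facts to
shorten the algorithm itself.

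\section{Related work and the scope of the simplification}

\subsection{Training convergence and function-preserving growth}
Linear convergence of training is known for several restricted classes of
implicit networks~\cite{kawaguchi2021,ling2023}. Enlarging a network
without changing its output is the idea behind Net2Net~\cite{chen2016}.
Verbockhaven et al.~\cite{verbockhaven2024} choose new neurons to supply
missing update directions, and prove that greedy additions can decrease
the loss geometrically. Liu et al.~\cite{liu2026} characterize when a
zero-output residual block offers first-order improvement. The channel
model, the certificates, and the theorem studied here are all due to
Borisevich. We know of no proof of that theorem other than the one
in~\cite{borisevich2026}.

\subsection{Regularized steps and approximate paths}
Our techniques are classical. The regularized step is that of Tikhonov and
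Levenberg--Marquardt~\cite{tikhonov1963,levenberg1944,marquardt1963}, and
testing its objective at a comparison vector is routine in regularization
theory~\cite{engl1996}. Estimating an Euler polygon through its defect is
standard for differential equations~\cite[Chapter~1]{coddington1955}.
Geometric convergence from approximate linearized solves underlies Graves's
theorem~\cite{graves1950} and inexact Newton methods~\cite{dembo1982}.

\subsection{Contribution and limits}
The argument differs from~\cite{borisevich2026} in three places. Result
numbers in this list refer to that paper.
\begin{enumerate}[leftmargin=2em]
\item \emph{Velocities.} There, a repair is converted into a condition on
all weak output covectors (Theorem~7.5). A dichotomy converts this back
into a velocity, using a sharpened speed estimate (Theorem~7.2). We insert
the repair direction into the Tikhonov objective, which avoids both
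conversions. The case without repair takes one chain of inequalities, and
the sharpened estimate is never needed.
\item \emph{Contraction.} One exact identity replaces the Taylor expansion
at each step and the telescoping of errors (Theorem~7.6). It is the
integral counterpart of that sum. Since it contains no curvature constant,
it also applies to long steps.
\item \emph{The clock.} A clocked run is an initial segment of the
unclocked run. This replaces the recursive runner and the inductions for
its counts and traces (Theorem~4.8).
\end{enumerate}
The final geometric series and cost count are the same as in the original.
In both treatments the velocity bounds form part of the certified class,
and the first item explains how a backend obtains them. The theorem remains
conditional on an efficient certified backend. We do not revisit the
separate inference theorems of~\cite{borisevich2026}, and our proofs have
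not been machine-checked.

\section{The DEQ model and training problem}
The state for an input $u$ is a selected solution of
\[
 x=\varphi(W_{\mathrm{eff}}x+Uu+h),\qquad
 W_{\mathrm{eff}}=W_{\mathrm{base}}+\sum_{j=1}^R\alpha_j\beta_jp_jq_j^T,
\]
and the prediction is an affine function of $x$. The channels affect the
prediction only through $W_{\mathrm{eff}}$. An unused channel is held at
$\alpha_j=\beta_j=0$. To \emph{program} it is to choose $p_j,q_j$, and to
\emph{latch} it is to set $\alpha_j=\rho>0$. Both operations leave
$\beta_j=0$, so neither changes any prediction.

Let $F(\theta)\in\R^m$ collect the predictions on a fixed batch, and let
$J=DF$ be its derivative in the trainable coordinates. Given a rational
instance of length $L$ with target $y^*$, and $b\in\mathbb N$, we seek an
encoded rational parameter $\widehat\theta$ such that
\begin{equation}\label{eq:objective}
 \norm{y^*-F(\widehat\theta)}\le2^{-b}.
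\end{equation}
The initial residual is at most $2^\ell$, where $\ell$ is an integer. We
assume $b+\ell\ge0$, since otherwise there is nothing to do. Norms are
Euclidean, with the induced norm on operators.

\section{The argument in outline}
A pass starts at a point $\theta_0$, taken after any programming and
latching. Throughout the pass, write
\[
 \Delta=y^*-F(\theta_0),\qquad c=\norm\Delta,\qquad
 B=\overline B(\theta_0,a),
\]
where $B$ is a certified ball on which $F$ is $C^1$. Call
$\Delta-J(\theta)v$ the \emph{defect} of the velocity $v$ at $\theta$.

\paragraph{Compare with one velocity.}
A repair supplies a single velocity that is short and has small defect
everywhere on $B$. The Tikhonov velocity minimizes a weighted sum of
squared speed and squared defect, so its defect is small too.

\paragraph{Average along the path.}
For a piecewise linear path $\gamma:[0,1]\to B$ with $\gamma(0)=\theta_0$,
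the fundamental theorem of calculus gives
\begin{equation}\label{eq:average}
 y^*-F(\gamma(1))=\int_0^1\bigl(\Delta-J(\gamma(t))\gamma'(t)\bigr)\,dt.
\end{equation}
A bound on the defect is therefore a bound on the next residual.

\section{Training theorems}
Fix a regularization threshold $\tau>0$. The following two certificates are
Definition~7.1 and the hypotheses of Theorem~7.5 in~\cite{borisevich2026}.

\begin{definition}[Region certificates]\label{def:certificates}
Let $c>0$. The \emph{loaded invariant} holds on $B$ if, for all $\theta\in B$,
\[
 \norm z=1,\quad\norm{J(\theta)^*z}\le\tau
 \quad\Longrightarrow\quad|\ip\Delta z|<c/2.
\]
A \emph{stable repair} on $B$ is a parameter direction $e$ with
$\norm e\le1$ such that, for some $\varepsilon,\omega\ge0$,
\[
 \norm{\rho\Delta/c-J(\theta_0)e}\le\varepsilon,\qquad
 \sup_{\theta\in B}\norm{J(\theta)-J(\theta_0)}\le\omega,\qquad
 2(\tau+\varepsilon+\omega)<\rho.
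\]
\end{definition}
Given a stable repair, put $v_*=(c/\rho)e$. The triangle inequality gives
\begin{equation}\label{eq:comparison}
 \norm{v_*}\le c/\rho,\qquad
 \norm{\Delta-J(\theta)v_*}\le c(\varepsilon+\omega)/\rho
 \quad(\theta\in B).
\end{equation}

\begin{lemma}[Tikhonov velocity]\label{lem:lift}
Suppose either certificate holds. Fix $\theta\in B$, write $J=J(\theta)$,
and let $v$ minimize the strictly convex quadratic
$\Phi(v)=\norm{\Delta-Jv}^2+\tau^2\norm v^2$. Then $\norm v\le c/\tau$, and
the defect $r=\Delta-Jv$ satisfies $\norm r<c/2$.
\end{lemma}
\begin{proof}
The speed bound follows from $\Phi(v)\le\Phi(0)=c^2$. For a stable repair,
\eqref{eq:comparison} gives
\[
 \norm r^2\le\Phi(v)\le\Phi(v_*)
 \le c^2\bigl((\varepsilon+\omega)^2+\tau^2\bigr)/\rho^2<c^2/4.
\]
Under the loaded invariant, suppose $\norm r\ge c/2$. Stationarity of
$\Phi$ says $J^*r=\tau^2v$, so
\[
 \norm r^2+\tau^2\norm v^2=\ip\Delta r\le c\norm r\le2\norm r^2.
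\]
Hence $\norm{J^*r}=\tau^2\norm v\le\tau\norm r$ and
$\ip\Delta r\ge\norm r^2\ge c\norm r/2$. The unit vector $r/\norm r$
contradicts the invariant.
\end{proof}
This is the velocity computed in~\cite{borisevich2026}, because
$w=r/\tau^2$ satisfies $v=J^*w$ and $(JJ^*+\tau^2I)w=\Delta$.

\begin{lemma}[Contraction of a pass]\label{lem:pass}
Let $J$ be $K$-Lipschitz on $B$, let $N\ge1$, and let
$\theta_{i+1}=\theta_i+\widehat v_i/N$ for $0\le i<N$. Suppose that,
whenever $\theta_i\in B$,
\begin{equation}\label{eq:velocity}
 \norm{\widehat v_i}\le V,\qquad
 \norm{\Delta-J(\theta_i)\widehat v_i}\le c/2+\eta,
\end{equation}
where
\begin{equation}\label{eq:budget}
 V\le a,\qquad KV^2/N+\eta\le c/4.
\end{equation}
Then every $\theta_i$ lies in $B$, and $\norm{y^*-F(\theta_N)}\le3c/4$.
\end{lemma}
\begin{proof}
Inductively $\norm{\theta_i-\theta_0}\le iV/N\le a$, so the polygon
$\gamma$ with $\gamma(i/N)=\theta_i$ lies in $B$. On its $i$th edge,
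$\gamma'=\widehat v_i$ and $\norm{J(\gamma)-J(\theta_i)}\le KV/N$. The
integrand in~\eqref{eq:average} thus has norm at most
$c/2+\eta+KV^2/N\le3c/4$.
\end{proof}
The velocities $\widehat v_i=N(\theta_{i+1}-\theta_i)$ are those actually
executed, so they include all solve and rounding errors. If they are within
$\zeta$ of the Tikhonov velocities and $\norm J\le M$ on $B$,
Lemma~\ref{lem:lift} supplies~\eqref{eq:velocity} with $V=c/\tau+\zeta$ and
$\eta=M\zeta$.

\subsection{The certified class and the main theorem}
We restate Assumption~7.8 of~\cite{borisevich2026}, with its
cross-references replaced by the conditions they denote.

\begin{assumption}[Certified passes and backend]\label{ass:class}
The backend performs successive passes, each on the preceding encoded
output. It stops after $T=3(b+\ell)$ passes, or earlier at a point
satisfying~\eqref{eq:objective}. In each pass:
\begin{enumerate}[label=(\roman*),leftmargin=2em]
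\item sound well-posedness, evaluation, and derivative certificates hold on
$B$, and $J$ is $K$-Lipschitz there;
\item either the loaded invariant holds on $B$, or one unused channel is
programmed and latched to give a stable repair;
\item the executed updates satisfy~\eqref{eq:velocity}
and~\eqref{eq:budget}, and the output decodes to $\theta_N$;
\item queries have size at most $S$ and precision at most $Q$, both
polynomial in $L+b$;
\item the whole pass, including programming, checks, inference, linear
algebra, and rounding, takes at most $A(S+Q+1)^d$ bit operations, where
$A,d$ depend only on the backend family.
\end{enumerate}
\end{assumption}

To treat arbitrary inputs, regard the trainer as a sequence of transitions,
with polynomial overhead for dispatch and acceptance. A transition
continues, accepts an answer, or stops as \emph{inconclusive}. The trainer
is \emph{sound} if some property of its state holds initially, survives
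each continuing transition, and forces every accepted answer to
satisfy~\eqref{eq:objective}. Its \emph{clocked run} makes at most $P$
transitions, for a polynomial $P=P(L,b)$, and is inconclusive if none
accepts. The \emph{all-input cost bound} requires each of these transitions,
including failed searches and checks, to cost at most
$\Gamma=C(L+b+P+1)^{d'}$ on every input, for fixed $C,d'$. Initialization
and reporting together have the same allowance.

\begin{theorem}[Certified training; Borisevich]\label{thm:main}
Let $c_k$ be the residual norm after $k$ passes, with $c_0\le2^\ell$.
\begin{enumerate}[label=(\alph*),leftmargin=2em]
\item Under Assumption~\ref{ass:class}, at most $T=3(b+\ell)$ passes yield
an encoded output satisfying~\eqref{eq:objective}. They consume
$R_{\mathrm{used}}\le T$ channels, so a reserve of $T$ suffices. Their bit
cost is at most
\[
 3(b+\ell)A(S+Q+1)^d,
\]
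which is polynomial in $L+b$ when $\ell$ is polynomially bounded.
\item Suppose also that the pass starting from residual $c_k$ travels at
most $c_k/\tau$, and each latch at most $\rho$. Then the total travel is at
most
\[
 4c_0/\tau+R_{\mathrm{used}}\rho,
\]
plus any separately certified travel for programming and rounding. If $D$
is this total and all pass radii are at most $\bar a$, every pass region
lies within $D+\bar a$ of the initial parameter.
\item Suppose the trainer is sound and obeys the all-input cost bound. On
every input, its clocked run returns an answer
satisfying~\eqref{eq:objective} or is inconclusive, at bit cost at most
$(P+1)\Gamma$. If $P$ covers the run in (a) and its dispatch, the answer,
passes, and channels are unchanged. For a fixed backend family with
polynomially bounded $\ell$, one polynomial $P$ suffices for all instances
in Assumption~\ref{ass:class}.
\end{enumerate}
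\end{theorem}
\begin{proof}
Programming and latching preserve the predictions, so conditions (i) and
(iii) and Lemma~\ref{lem:pass} give $c_{k+1}\le3c_k/4$ for the encoded
outputs. A run that stops early has already succeeded. Otherwise
\[
 c_T\le(27/64)^{b+\ell}\,2^\ell\le2^{-b}.
\]
Each pass uses at most one channel and $A(S+Q+1)^d$ bit operations, which
proves (a). For (b), add the individual movements and use
$\sum_kc_k\le c_0\sum_k(3/4)^k\le4c_0$. In particular, each pass ball has
its center within $D$ of the initial parameter.

The clocked run is an initial segment of the unclocked run. The soundness
property holds along it, so any accepted answer
satisfies~\eqref{eq:objective}. It incurs at most $P+1$ charges of size at
most $\Gamma$. If $P$ covers the unclocked run, the two runs coincide.
Finally, every transition takes at least one bit operation, so the
polynomial bound in (a) plus the dispatch and acceptance overhead is a
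sufficient $P$. This proves (c).
\end{proof}

\begin{remark}[Reading the guarantee]
The original qualifications still apply. A global domain must contain the
pass regions as well as the trajectory, which is why $\bar a$ appears in
(b). An inconclusive run gives no complexity lower bound: with $P=0$, every
run is inconclusive.
\end{remark}

\section{A repaired pass in one update}\label{sec:one}
The comparison vector $v_*$ can itself be used as the update. This
consequence is not needed for Theorem~\ref{thm:main}.

\begin{proposition}[Direct repair]\label{prop:one}
Suppose $F$ is $C^1$ on $B$, a stable repair is given, and $\norm J\le M$
on $B$. If $\norm{\widehat v-v_*}\le\zeta$ and $c/\rho+\zeta\le a$, then
\[
 \norm{y^*-F(\theta_0+\widehat v)}
 \le c(\varepsilon+\omega)/\rho+M\zeta<c/2+M\zeta.
\]
\end{proposition}
\begin{proof}
The segment $\gamma(t)=\theta_0+t\widehat v$ lies in $B$.
By~\eqref{eq:comparison}, its defect is at most
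$c(\varepsilon+\omega)/\rho+M\zeta$. Apply~\eqref{eq:average}.
\end{proof}

When $M\zeta\le c/4$, this update achieves the factor $3/4$ without a
Tikhonov solve or a Lipschitz constant for $J$. Since $\rho>2\tau$, the
radius $a\ge c/\tau$ assumed in \cite[Corollary~7.7]{borisevich2026} is
large enough for every $\zeta\le c/(2\tau)$.

Section~8 of~\cite{borisevich2026} gives a family, indexed by a small
$\kappa>0$, on which \eqref{eq:velocity} and~\eqref{eq:budget} force
$N\ge2^{-14}/\kappa$. It then verifies by estimates on $\tanh$ that the
single update $c/\kappa$ leaves a residual below $c/3$, and suggests
directional remainder certificates as a remedy.
Proposition~\ref{prop:one} is a general form of that observation. The
constants of the example are
\[
 c=1/128,\quad a=1/(8\kappa),\quad\rho=\kappa,\quad
 \varepsilon=\kappa/4,\quad\omega=3\kappa/64,\quad e=1,
\]
so $v_*=c/\kappa$ and the proposition gives a residual of at most
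$19c/64<c/3$.

\section{Conclusion}
Either region certificate gives a Tikhonov velocity with defect below $c/2$
(Lemma~\ref{lem:lift}). The numerical budget keeps the defect at most
$3c/4$ along the executed polygon, and the next residual is its average
(Lemma~\ref{lem:pass}). Counting passes then gives all the bounds of
Theorem~\ref{thm:main}. Constructing the gate and region certificates
efficiently for a given DEQ family remains a separate problem, which this
proof does not address.

\end{document}
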